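# Square-Root Regret for Online Concave Utility Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online concave utility reinforcement learning (CURL), each episode is scored by a concave function of the occupancy measure, and an adversary may change this function between episodes. Sublinear regret is known for tabular MDPs. In linear MDPs, the existing regret bound needs a fixed, smooth, coordinate-separable utility, and it pays a policy projection error in every episode. We give a polynomial-time algorithm with regret $\widetilde O((G+L)\sqrt{H^6d^3K})$ over $K$ episodes in $d$-dimensional linear MDPs with horizon $H$. Here $G$ bounds the supergradients, and $L$ is the Lipschitz constant of the nonlinear part of the utility in a Euclidean norm, a kernel norm, or a maximum of such norms. The utilities may be nonsmooth, nonseparable and adaptively chosen. The bound involves no policy class, no projection error and no dependence on the number of states. The main tool is a multilevel estimator of the current occupancy measure. Its error is governed by how much the policies move at each time scale, and we design a policy update whose regret cancels this movement. A lower bound shows that the term $L\sqrt K$ is necessary up to logarithmic factors.

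## 1 Introduction

Imitating an expert, balancing several objectives and tracking a prescribed load are all naturally expressed as concave functions of the occupancy measure. Optimizing such functions is known as concave utility reinforcement learning (CURL; Hazan et al., 2019; Zahavy et al., 2021). In *online* CURL the goal may also change between episodes, and the learner competes with the best fixed policy. For tabular MDPs, regret of order $\sqrt K$ is attainable, with bounds polynomial in the number of states (Rosenberg and Mansour, 2019; Moreno et al., 2025).

Much less is known with function approximation. Lin, Magd and Vaswani (2026) recently gave an efficient CURL algorithm for linear MDPs. Their Theorem 6.1 covers one fixed utility that is smooth and coordinate-separable. It projects each policy onto a class with a small covering number, which adds a term $K\varepsilon_{\rm proj}$ to the regret.

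The obstacle to going further is occupancy estimation. To linearize the utility, the learner needs the occupancy measure of its current policy. Near a kink, an estimation error of $\epsilon$ can cost order $\epsilon$, so this approach needs average accuracy $K^{-1/2}$. That is the accuracy of $K$ trajectories, yet each policy is played only once. Old trajectories are plentiful, but the current policy was computed from them. Through the utility gradients, it can depend on exactly which states they contain. This leads to the question:

*Is square-root regret possible in linear MDPs for changing, nonsmooth concave utilities, without restricting the policies?*

We show that it is. Appendix B discusses earlier work and the ideas we borrow.

**Contribution 1.** In Section 3, we give a polynomial-time algorithm with regret $\widetilde O((G+L)\sqrt{H^6d^3K})$ against an adaptive adversary. It covers kernel distribution matching, max-min objectives and exact constraint penalties. To our knowledge, this is the first regret bound for adversarial CURL in linear MDPs that is independent of the number of states.

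**Contribution 2.** We introduce an occupancy estimator that reuses past data without covering the policies. It writes the current policy as a telescoping sum of older policies and evaluates each difference only on data collected after that difference was fixed. Its error depends on a multiscale measure of policy movement. We pair it with a policy update that is regularized toward past policies at all dyadic lags, so that the same quantity appears in the regret with a negative sign.

**Contribution 3.** For the fixed utilities of Lin et al. (2026), we remove the projection error and both assumptions on the policy class. The sample complexity also improves from $d^8$ to $d^3$, and from quadratic to linear in the smoothness constant, at the cost of a higher power of $H$.

**Contribution 4.** In Section 4, we show that the term $L\sqrt K$ is unavoidable up to logarithms, even when $d=H=2$. In particular, $\ell_1$-Lipschitzness, which suffices in tabular MDPs, cannot give a bound independent of the number of states.

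## 2 Preliminaries

### 2.1 Linear MDPs

The MDP has a finite state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$ and unknown kernels $P_h$. The initial state $s_1$ is fixed. A random initial state can be modeled by prepending one step. For a Markov policy $\pi$, let $\mu_h^\pi(s,a)=\Pr_\pi[s_h=s,a_h=a]$. We write $P_hy(s,a)=\sum_{s'}P_h(s'\mid s,a)y(s')$, and $\langle\cdot,\cdot\rangle$ sums over all shared indices.

**Definition 2.1 (Linear MDP; Jin et al., 2020).** There are known features $\phi(s,a)\in\mathbb R^d$ and unknown vectors $T_h(s')\in\mathbb R^d$ with $P_h(s'\mid s,a)=\phi(s,a)^\top T_h(s')$. Moreover, $\|\phi(s,a)\|_2\le1$, and $\|\sum_sT_h(s)V(s)\|_2\le C_Td\|V\|_\infty$ for all $V:\mathcal S\to\mathbb R$, where $C_T\ge1$ is a known constant.

After rescaling, this includes the normalization of Lin et al. (2026). The vector $v_h=\sum_sT_h(s)$ satisfies
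$$v_h^\top\phi(s,a)=1\ \text{ for all }(s,a),\qquad \|v_h\|_2\le C_Td.\tag{1}$$

### 2.2 Concave Utilities

Let $\psi_1,\dots,\psi_p$ map $\mathcal S\times\mathcal A$ into the unit ball of a Euclidean space of any dimension. For $\nu\in\mathbb R^{\mathcal S\times\mathcal A}$, define the seminorm
$$\|\nu\|_\Psi=\max_{i\le p}\Big\|\sum_{s,a}\nu(s,a)\psi_i(s,a)\Big\|_2.$$
The maps are fixed before the interaction. The learner needs only an upper bound on $p$.

**Assumption 2.1 (Lipschitz Utilities).** There are known constants $G>0$ and $L\ge0$ with the following property. Each utility $F:\Delta(\mathcal S\times\mathcal A)^H\to\mathbb R$ comes with a supergradient oracle. Given signed measures $\nu=(\nu_h)_{h\le H}$, it returns a function $R=\partial F(\nu)$ with $\|R\|_\infty\le G$ such that, for all $\mu,\mu'$ in the domain,
$$F(\mu')-F(\mu)\le\langle R,\mu'-\mu\rangle+L\sum_h\|\nu_h-\mu_h\|_\Psi.\tag{2}$$

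The assumption holds for $F=\langle r,\cdot\rangle+\Phi$ whenever $r$ is bounded and $\Phi$ is concave and $(L/2)$-Lipschitz in $\sum_h\|\cdot\|_\Psi$. Neither part needs any relation to $\phi$. Appendix A verifies this claim and the examples below.

**Example 2.1 (Kernel Imitation).** Let $F(\mu)=-\sum_h\mathrm{MMD}(\mu_h,\mu_h^{\exp})$, where MMD is the maximum mean discrepancy for a kernel bounded by one. Then $p=G=1$ and $L=2$.

**Example 2.2 (Penalties and Max-Min Objectives).** Let $F(\mu)=\langle r,\mu\rangle-\max_{i\le n}(\langle c_i,\mu\rangle-x_i)$, where $\|r\|_\infty,\|c_i\|_\infty\le1$ and the $c_i$ are fixed. Then $p=nH$ and $G=L=2$. Including $c_1=0$ and $x_1=0$ gives a hinge penalty.

**Example 2.3 (Smooth Separable Utilities).** Let $F=\sum_hf_h(\mu_h)$ satisfy the assumptions of Lin et al. (2026), with $\ell_1$-Lipschitz constant $G$ and smoothness constant $L_0$. Then Assumption 2.1 holds with the Euclidean norm and $L=2\sqrt{GL_0}$.

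**Example 2.4 ($\ell_1$-Lipschitz Utilities).** If each $f_h$ is only concave and $G$-Lipschitz in $\ell_1$, the assumption holds with the Euclidean norm and $L=2G\sqrt{|\mathcal S||\mathcal A|}$.

### 2.3 Learning Objective

In episode $k=1,\dots,K$, where $K\ge2$, the learner plays $\pi_k$ and observes one trajectory. The adversary then chooses $F_k$, knowing the MDP and the entire history, and the learner gains access to its oracle. With $\mu_k=\mu^{\pi_k}$, the regret is
$$\mathrm{Reg}_K=\max_\pi\sum_{k=1}^K\big(F_k(\mu^\pi)-F_k(\mu_k)\big),$$
where the maximum is over all stochastic Markov policies.

Let $\mathcal F_k$ be the history through episode $k$, including $F_k$. We write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$, and $\mathbb E_{k,h}$ for expectation over $(s,a)\sim\mu_{k,h}$. The notation $\widetilde O$ hides powers of $C_T$ and of $\ell=\log(2C_TdHKp|\mathcal A|/\delta)$.

## 3 Multiscale Policy Optimization for Online CURL

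### 3.1 Algorithm Design

For a sufficiently large absolute constant $c$, set
$$J=\lceil\log_2K\rceil,\quad B=3H,\quad\iota=c\ell,\quad\beta=C_Td\iota,\quad\gamma=2JH\beta,$$
$$\eta=\frac{G}{(G+L)\sqrt{H^4d^3K}},\qquad\kappa=\frac1{4J\eta B},\qquad\lambda_j=2^{j+1}\eta.$$
For an interval $I$ of episodes, let $\Lambda_{I,h}=\mathbf I+\sum_{t\in I}\phi_{t,h}\phi_{t,h}^\top$, and define
$$b_{I,h}(s,a)=\|\phi(s,a)\|_{\Lambda_{I,h}^{-1}},\qquad \widehat P_{I,h}(s'\mid s,a)=\phi(s,a)^\top\Lambda_{I,h}^{-1}\sum_{t\in I}\phi_{t,h}\mathbf 1\{s_{t,h+1}=s'\}.$$
This is the sparse transition estimate of Lin et al. (2026), restricted to $I$. We take $\pi_t$ to be uniform for all $t\le1$.

**Occupancy Estimation.** Let $J_k=\lfloor\log_2k\rfloor$. Write $\pi_k=\sum_{j=0}^{J_k}D_k^j$, where
$$D_k^j=\pi_{k+1-2^j}-\pi_{k+1-2^{j+1}}\ \ (j<J_k),\qquad D_k^{J_k}=\pi_{k+1-2^{J_k}}.$$
The term $D_k^j$ is fixed before any trajectory in the window $W_{k,j}=\{k+1-2^j,\dots,k\}$ is drawn. Starting from the known $\widehat\mu_{k,1}=\mu_{k,1}$, we compute
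$$\widehat\mu_{k,h+1}(s',a')=\sum_{j=0}^{J_k}D^j_{k,h+1}(a'\mid s')\sum_{s,a}\widehat\mu_{k,h}(s,a)\,\frac{\widehat P_{W_{k,j},h}(s'\mid s,a)}{1+\gamma^2b_{W_{k,j},h}(s,a)^2}.\tag{3}$$
The result is a signed measure supported on observed states. The denominator suppresses poorly covered pairs, which keeps the recursion stable.

**Pseudo-Reward.** Let $R_k=\partial F_k(\widehat\mu_k)$. We rescale it and subtract a penalty for movement:
$$r_{k,h}(s,a)=\frac{R_{k,h}(s,a)}G+2-\kappa m_{k,h}(s),\qquad m_{k,h}(s)=\sum_{j=0}^J2^{-j}\,\mathrm{KL}\big(\pi_{k,h}(\cdot\mid s)\,\big\|\,\pi_{k-2^j,h}(\cdot\mid s)\big).\tag{4}$$
Lemma C.1 shows that $r_k$ takes values in $[0,3]$.

**Optimistic Policy Evaluation.** The pair $(\pi_k,r_k)$ may depend arbitrarily on the past, so we evaluate it on the later windows $I_{k,j}=\{k+1,\dots,k+2^j-1\}$. Initialize $Q^0_{k,h}=V^0_{k,h}=3(H-h+1)$, and let $V^j_{k,H+1}=0$. For $j\ge1$ and $h=H,\dots,1$, with $I=I_{k,j}$, compute
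$$\begin{aligned}Q^j_{k,h}&=\mathrm{Clip}\big(r_{k,h}+\widehat P_{I,h}V^j_{k,h+1}+B\beta\,b_{I,h},\ [0,Q^{j-1}_{k,h}]\big),\qquad \Delta^j_{k,h}=Q^j_{k,h}-Q^{j-1}_{k,h},\\ V^j_{k,h}(s)&=V^{j-1}_{k,h}(s)+\frac1{\lambda_j}\log\sum_a\pi_{k,h}(a\mid s)\,e^{\lambda_j\Delta^j_{k,h}(s,a)}.\end{aligned}\tag{5}$$
The correction $\Delta_k^j\le0$ reaches the policy update $2^j$ episodes late. The soft maximum allows for the policy having moved in the meantime. By Jensen's inequality,
$$\langle\pi_{k,h},\Delta^j_{k,h}\rangle\le V^j_{k,h}-V^{j-1}_{k,h}\le0.\tag{6}$$
Hence $0\le\langle\pi_{k,h},Q^j_{k,h}\rangle\le V^j_{k,h}\le B$.

**Policy Update.** Let $g_t=\sum_{j\ge1:\,2^j<t}\Delta^j_{t-2^j}$ collect the corrections that arrive before episode $t$. Set $\alpha_0=2J$ and $\alpha_j=2^{-j}$ for $1\le j\le J$. At each state and step,
$$\pi_{t,h}(\cdot\mid s)=\arg\max_{x\in\Delta(\mathcal A)}\Big\{\eta\langle g_{t,h}(s,\cdot),x\rangle-\sum_{j=0}^J\alpha_j\,\mathrm{KL}\big(x\,\big\|\,\pi_{t-2^j,h}(\cdot\mid s)\big)\Big\}.\tag{7}$$
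Equivalently, $\pi_t$ is the softmax of the logits $\theta_t$ defined by $\sum_j\alpha_j(\theta_t-\theta_{t-2^j})=\eta g_t$, with $\theta_t=0$ for $t\le1$. Keeping only the term $j=0$ would give natural policy gradient.

> **Algorithm 1.** For $t=1,\dots,K$:
> 1. Play $\pi_t$, observe a trajectory, and receive $F_t$.
> 2. Compute $\widehat\mu_t$ by (3) and $r_t$ by (4).
> 3. For each $j\ge1$ with $k=t+1-2^j\ge1$, compute $\Delta^j_k$ by (5).
> 4. Compute $\pi_{t+1}$ by (7).

All functions are evaluated only at observed states. Given the stored regression coefficients and Gram matrices, (4), (5) and (7) can be unrolled at one state without reference to any other. The algorithm therefore uses $\widetilde O(K^2H|\mathcal A|d^2+KHd^3)$ arithmetic operations, $K$ oracle calls on sparse inputs, and $O(K^2H|\mathcal A|)$ evaluations of supergradient coordinates.

### 3.2 Regret and Sample Complexity

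**Theorem 3.1 (Regret).** Suppose that the MDP is linear and that every $F_k$ satisfies Assumption 2.1. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}_K\le\widetilde O\Big((G+L)\sqrt{H^6d^3K}\Big).$$

The algorithm never uses the maps $\psi_i$. An oblivious adversary may therefore choose a different seminorm in each episode, since pooling them only replaces $p$ by $Kp$. A rounding argument also gives regret $\widetilde O(H^3d^{3/2}K^{1-1/q})$ for Wasserstein imitation in dimension $q\ge3$ (Appendix A).

For a fixed utility, concavity bounds the suboptimality of the uniform mixture of $\pi_1,\dots,\pi_K$ by $\mathrm{Reg}_K/K$. Example 2.3 then gives the following.

**Corollary 3.1 (Sample Complexity).** Under the utility assumptions of Lin et al. (2026), this mixture is $\epsilon$-optimal among all policies, with probability at least $1-\delta$, after $\widetilde O(G(G+L_0)H^6d^3/\epsilon^2)$ episodes.

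Their Theorem 6.1 reaches accuracy $O(\epsilon+\varepsilon_{\rm proj})$ after $\widetilde O(H^4(G^2d+L_0^2d^6)(d^2+d_\Pi)/\epsilon^2)$ episodes, where $d_\Pi$ is the covering dimension of the policy class. Their policies are parametric, whereas the description of ours grows with $K$.

### 3.3 Proof of Theorem 3.1

**Regret Decomposition.** Let $\pi^\star$ be the best policy in hindsight, with occupancy measure $\mu^\star$. By (2),
$$\mathrm{Reg}_K\le\underbrace{\sum_k\langle R_k,\mu^\star-\mu_k\rangle}_{\rm(I)}+L\underbrace{\sum_{k,h}\|\widehat\mu_{k,h}-\mu_{k,h}\|_\Psi}_{\rm(II)}.$$
Let $\mathbb P_k$ be the trajectory law of $\pi_k$. We bound both terms through the *total movement*
$$\mathcal M=\sum_{k,h}\mathbb E_{k,h}[m_{k,h}]=\sum_{k=1}^K\sum_{j=0}^J2^{-j}\,\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_{k-2^j}),$$
where the equality is the chain rule for relative entropy.

**The Good Event.** Appendix C.2 defines an event $\mathcal E$ of probability at least $1-\delta$. The next two propositions hold on it and are proved in Appendices C.3 and C.4.

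**Proposition 3.1 (Linearized Regret).** On $\mathcal E$,
$${\rm(I)}\le G\cdot\widetilde O\big(H/\eta+\eta H^5d^3K\big)-G\kappa\mathcal M.$$

**Proposition 3.2 (Occupancy Error).** On $\mathcal E$,
$${\rm(II)}\le\widetilde O\Big(H^2\sqrt{d^3K(1+\mathcal M)}+H^4d^3(1+\eta HK)\Big).$$

**Putting Everything Together.** We do not need to bound $\mathcal M$ itself. Since $x\sqrt{\mathcal M}-G\kappa\mathcal M\le x^2/(4G\kappa)$ and $1/\kappa=\widetilde O(\eta H)$, the terms containing $\mathcal M$ contribute at most $\widetilde O(\eta L^2H^5d^3K/G)$. Therefore
$$\mathrm{Reg}_K\le\widetilde O\Big(\frac{GH}\eta+\frac{\eta(G+L)^2}GH^5d^3K+LH^2\sqrt{d^3K}+LH^4d^3\Big).$$
For $K\ge H^2d^3$, substituting $\eta$ proves the theorem. For smaller $K$, (2) with $\nu=\mu$ gives $\mathrm{Reg}_K\le2GHK\le2GH^2\sqrt{d^3K}$. ∎

## 4 A Lower Bound

Regret of order $G\sqrt K$ is unavoidable already in prediction with two experts. We now show that the nonlinear part carries its own cost.

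**Theorem 4.1 (Lower Bound).** Fix $C\ge1$. There is $c_C>0$ such that the following holds for all large $N$ and all $N\le K\le N^C$. For every learner, there are a linear MDP with $d=H=|\mathcal A|=2$ and $N+2$ states, and a fixed known utility, for which
$$\mathbb E[\mathrm{Reg}_K]\ge c_C\sqrt{NK}/\log^2K.$$
The utility is $2$-Lipschitz in $\ell_1$. It satisfies Assumption 2.1 with the Euclidean norm, $G=2$ and $L=4\sqrt{2N}$.

*Proof.* We use the following bound of Jiao, Han and Weissman (2018). For $N\le n\le N^{2C}$, there is $\nu_0\in\Delta([N])$ such that every estimator of $\|\nu-\nu_0\|_1$ from $n$ samples of $\nu$ has worst-case mean squared error $\Omega_C(N/(n\log n))$. Fix this $\nu_0$ for $n=K\lceil24\log K\rceil$.

Let $\mathcal S=\{s_1,\circ\}\cup[N]$, and let $\phi(s,a)$ be the $a$-th unit vector. Action 1 leads to a draw from an unknown $\nu\in\Delta([N])$, and action 2 leads to $\circ$. With $x$ the state marginal at step 2, define for $\vartheta\in[0,2]$
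$$F_\vartheta=-\sum_{i\le N}\big|x(i)-x([N])\nu_0(i)\big|-\vartheta\,x(\circ).$$
This function is concave on signed measures and $2$-Lipschitz in $\ell_1$. Its nonlinear part involves $2N$ coordinates, which gives the stated $L$. Put $Z=\|\nu-\nu_0\|_1$. Playing action 1 with probability $w$ has utility $-wZ-(1-w)\vartheta$.

Suppose a learner has expected regret at most $\mathcal R$ on all these instances. Given $K$ samples of $\nu$, simulate it on these same samples for every $\vartheta\in\{1/K,2/K,\dots,2\}$. Let $\bar w_\vartheta$ be its average probability of action 1, and put $e_\vartheta=|1-\bar w_\vartheta-\mathbf 1\{\vartheta\le Z\}|$. Its regret is $K|Z-\vartheta|e_\vartheta$, so $\mathbb Ee_\vartheta\le\min\{1,\mathcal R/(K|Z-\vartheta|)\}$. The estimator $\widehat Z=K^{-1}\sum_\vartheta(1-\bar w_\vartheta)$ therefore satisfies
$$\mathbb E|\widehat Z-Z|\le\frac{1+\sum_\vartheta\mathbb Ee_\vartheta}K\le\frac{3+2\mathcal R(1+\log2K)}K=:\epsilon.$$
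By the Markov and Hoeffding inequalities, the median of $\lceil24\log K\rceil$ independent copies has mean squared error at most $16\epsilon^2+4K^{-3}$. The cited bound forces $\epsilon=\Omega_C(\sqrt{N/K}/\log K)$, and the claim follows. ∎

## 5 Conclusion

Online CURL in linear MDPs admits square-root regret in polynomial time, for adaptively chosen nonsmooth utilities and unrestricted policies. The proof balances the cost of estimating a moving occupancy measure against a negative movement term in the regret. We do not claim that the powers of $d$ and $H$ are optimal. Compactly represented policies, adaptively chosen seminorms and bandit feedback are natural next steps.

## A Objectives Covered by Assumption 2.1

**Lipschitz Concave Functions.** Write $\|\nu\|=\sum_h\|\nu_h\|_\Psi$. If $\Phi$ is given only on distributions, extend it by $\nu\mapsto\max_\mu\{\Phi(\mu)-\frac L2\|\nu-\mu\|\}$, which is concave and $(L/2)$-Lipschitz. Any supergradient $x$ at $\nu$ satisfies $|\langle x,\nu'\rangle|\le\frac L2\|\nu'\|$ for all $\nu'$. Hence
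$$\Phi(\mu')-\Phi(\mu)\le\langle x,\mu'-\mu\rangle+\Phi(\nu)-\Phi(\mu)+\langle x,\mu-\nu\rangle\le\langle x,\mu'-\mu\rangle+L\|\nu-\mu\|.$$
So $R=r+x$ satisfies (2), and $\|R\|_\infty\le\|r\|_\infty+L/2$. This gives Examples 2.1 and 2.2. For Example 2.4, extend using $G\|\cdot\|_1$ and apply $\|\cdot\|_1\le\sqrt{|\mathcal S||\mathcal A|}\,\|\cdot\|_2$.

**Smooth Separable Utilities.** Let $x$ be the Euclidean projection of $\nu_h$ onto $\{x\ge0:\|x\|_1\le1\}$. This does not enlarge the support. Return $R_h=\nabla f_h(x)$. Concavity at $x$ and at $\mu_h$ gives
$$f_h(\mu_h')-f_h(\mu_h)\le\langle R_h,\mu'_h-\mu_h\rangle+\langle\nabla f_h(\mu_h)-\nabla f_h(x),x-\mu_h\rangle.$$
By Lipschitzness, smoothness and separability, coordinate $(s,a)$ of the gradient difference has absolute value at most $\min\{2G,L_0|x-\mu_h|(s,a)\}$. Its squared Euclidean norm is thus at most $2GL_0\|x-\mu_h\|_1\le4GL_0$. Since $\|x-\mu_h\|_2\le\|\nu_h-\mu_h\|_2$, Example 2.3 follows.

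**Wasserstein Imitation.** Embed the states in $[0,1)^q$ with the sup metric, where $q\ge3$. Let $F=-\sum_hW_1(\mu_h,\mu_h^{\exp})$, computed on state marginals, and write $W_1$ as a supremum over $1$-Lipschitz functions bounded by one. Rounding the states to the centers of dyadic cubes of side $2^{-n}$ changes $F$ by at most $H2^{-n}$.

After rounding, a test function telescopes over levels $i=0,\dots,n$ into functions that are constant on cubes of side $2^{-i}$ and bounded by $2^{-i}$. Let $\psi_i$ be the one-hot encoding of these cubes. By Cauchy–Schwarz, the rounded utility has Lipschitz constant $\sum_{i\le n}2^{i(q/2-1)}=O(2^{n(q/2-1)})$ in $\|\cdot\|_\Psi$, and $G=1$. Theorem 3.1 with $n=\lfloor q^{-1}\log_2K\rfloor$ gives the rate stated in Section 3.2.

## B Additional Related Work

**Concave Utilities.** The closest work is Lin et al. (2026). We use their sparse transition estimate and their vector regression bound, and we follow their scheme of estimating the occupancy, linearizing, and evaluating optimistically. Moreno et al. (2025) prove regret $\widetilde O(GH^3|\mathcal S|^{3/2}\sqrt{|\mathcal A|K})$ for tabular online CURL. Duality methods (Zahavy et al., 2021; Li et al., 2023) handle a fixed nonsmooth utility, the latter with function approximation. They control the utility of the averaged occupancy, which does not bound $\mathrm{Reg}_K$. Huang et al. (2023) estimate occupancies for a given policy class using known density features.

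**Adversarial Linear MDPs.** For rewards linear in $\phi$, Sherman et al. (2024) and Cassel and Rosenberg (2024) obtain square-root regret with full information by keeping the policy class low-dimensional. The damping in (3) adapts the feature contraction of the latter work. Liu et al. (2026), Kulkarni et al. (2026) and Levy et al. (2026) treat bandit feedback, and Kulkarni et al. also delay feedback deliberately. All of these objectives are linear in the occupancy measure, so their gradients do not depend on it.

**Borrowed Ideas.** The telescoping in (3) is that of multilevel Monte Carlo (Giles, 2008). Schneider and Zimmert (2023) evaluate frozen policies on later samples to avoid dependence on the number of contexts. Negative Bregman terms are a standard resource in online learning (Rakhlin and Sridharan, 2013). Moving a term from the comparator's distribution to the learner's by adding it to the reward follows Luo et al. (2021). Appendix C.4 uses the double robustness of least squares with an intercept (Robins et al., 2007).

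## C Deferred Proofs for Section 3

### C.1 Policy Optimization

**Lemma C.1 (Policy Update).** Fix a state and a step, and omit them from the notation. For all $x\in\Delta(\mathcal A)$,
$$\sum_{t=2}^{K+1}\langle g_t,x-\pi_t\rangle\le\frac{3J\log|\mathcal A|}\eta-\frac1\eta\sum_{t=2}^{K+1}m_t.$$
Moreover, $\|\pi_t-\pi_{t-n}\|_1\le2n\eta B$ and $0\le\kappa m_t\le1$.

*Proof.* For softmax policies,
$$\langle\theta_t-\theta_{t'},x-\pi_t\rangle=\mathrm{KL}(x\|\pi_{t'})-\mathrm{KL}(x\|\pi_t)-\mathrm{KL}(\pi_t\|\pi_{t'}).$$
Take $t'=t-2^j$, multiply by $\alpha_j$, and sum over $j$ and $t$. For each $j$, the first two terms telescope to at most $2^j\log|\mathcal A|$. Since $\sum_j\alpha_j2^j=3J$ and $\alpha_j\ge2^{-j}$, the first claim follows.

Let $X=\max_t\|\theta_t-\theta_{t-1}\|_\infty$. Clipping ensures $\|g_t\|_\infty\le JB$, so the logit equation gives $2JX\le\eta JB+\sum_{j=1}^J2^{-j}2^jX$. Hence $X\le\eta B$. If two logit vectors differ by at most $\epsilon$ in sup norm, the $\ell_1$ distance and the KL divergence of their softmax distributions are both at most $2\epsilon$. This gives the $\ell_1$ bound and $m_t\le2(J+1)\eta B\le1/\kappa$. ∎

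Let $\mathrm{hel}(k,t)=\|\sqrt{\mathbb P_k}-\sqrt{\mathbb P_t}\|_2$ be the Hellinger distance between trajectory laws. It satisfies $\mathrm{hel}^2\le\mathrm{KL}$ and does not increase under marginalization.

**Lemma C.2 (Movement at Every Lag).** For $0\le n\le K$, we have $A_n:=\sum_{k=1}^K\mathrm{hel}(k,k-n)^2\le n\mathcal M$. For all $t,t',h$,
$$\mathbb E_{t,h}\|\pi_{t,h}(\cdot\mid s)-\pi_{t',h}(\cdot\mid s)\|_1^2\le16\,\mathrm{hel}(t,t')^2.$$

*Proof.* Since $\mathbb P_t=\mathbb P_1$ for $t\le1$, Minkowski's inequality gives $\sqrt{A_{n+n'}}\le\sqrt{A_n}+\sqrt{A_{n'}}$. Expand $n$ in binary and apply Cauchy–Schwarz to get $A_n\le n\sum_{j\le J}2^{-j}A_{2^j}\le n\mathcal M$.

For the second claim, let $\bar\mu$ denote the state marginal at step $h$. Then
$$\sqrt{\bar\mu_t}\,(\sqrt{\pi_t}-\sqrt{\pi_{t'}})=(\sqrt{\mu_t}-\sqrt{\mu_{t'}})+(\sqrt{\bar\mu_{t'}}-\sqrt{\bar\mu_t})\sqrt{\pi_{t'}}.$$
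Each term on the right has Euclidean norm at most $\mathrm{hel}(t,t')$. Finally, $\|x-x'\|_1\le2\|\sqrt x-\sqrt{x'}\|_2$ for distributions $x,x'$. ∎

### C.2 Covering Arguments and the Good Event

Let $\omega_{t,h}=\mathbb E_{t,h}[\phi]$ and $\Sigma_{I,h}=\sum_{t\in I}\mathbb E_{t,h}[\phi\phi^\top]$. For a scalar or vector function $y$ on $\mathcal S$, define
$$\mathbf w_h(y)=\sum_sT_h(s)y(s)^\top,\qquad\widehat{\mathbf w}_{I,h}(y)=\Lambda_{I,h}^{-1}\sum_{t\in I}\phi_{t,h}\,y(s_{t,h+1})^\top,$$
and the noise $\xi_{t,h}(y)=y(s_{t,h+1})-P_hy(s_{t,h},a_{t,h})$. Then $P_hy=\mathbf w^\top\phi$, $\widehat P_{I,h}y=\widehat{\mathbf w}^\top\phi$, and
$$\Lambda^{1/2}(\widehat{\mathbf w}-\mathbf w)=\Lambda^{-1/2}\Big(\sum_{t\in I}\phi_{t,h}\xi_{t,h}^\top-\mathbf w\Big),\qquad\|\mathbf w\|_{\rm op}\le C_Td\max_s\|y(s)\|_2.\tag{8}$$

**Test Functions.** Let $\mathcal U$ consist of the functions
$$u=\sum_{j=0}^J\frac{\phi^\top x_j}{1+\gamma^2\phi^\top M_j\phi},\qquad\|x_j\|_2\le2K,\quad0\preceq M_j\preceq\mathbf I,\quad\|u\|_\infty\le1.$$
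Let $\mathcal U^+=\mathcal U\cup\{\psi_1,\dots,\psi_p\}$. This class contains no policies. For $u\in\mathcal U^+$, $j\le J_k$ and $h<H$, put
$$y^u_{k,j,h}(s)=\sum_aD^j_{k,h+1}(a\mid s)\,u(s,a),\qquad\sigma_{k,j,h}^2=\sum_{t\in W_{k,j}}\mathbb E_{t,h+1}\|D^j_{k,h+1}(\cdot\mid s)\|_1^2.$$
By Lemma C.1, $\|D^j_{k,h+1}(\cdot\mid s)\|_1\le\rho_{k,j}$, where $\rho_{k,j}=\min\{2,2^{j+1}\eta B\}$ for $j<J_k$ and $\rho_{k,J_k}=1$.

**Definition C.1 (Good Event).** On $\mathcal E$, the following hold at every applicable step $h$, which we omit from the notation.

- **(E1)** For every interval $I\subseteq[K]$, $\ \mathbf I+\Sigma_I\preceq\iota\Lambda_I$ and $\|\sum_{t\in I}(\phi_t-\omega_t)\|_{\Lambda_I^{-1}}\le\beta$.
- **(E2)** For every regression in (5), $|(\widehat P_I-P)V^j_{k,h+1}|\le B\beta\,b_I$ pointwise.
- **(E3)** For every $k$, $j\le J_k$ and $u\in\mathcal U^+$, with $y=y^u_{k,j}$ and $W=W_{k,j}$,
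$$\|\Lambda_W^{1/2}(\widehat{\mathbf w}_W(y)-\mathbf w(y))\|_{\rm op}\le\beta\rho_{k,j},\qquad\Big\|\sum_{t\in W}\xi_t(y)\Big\|_2\le\beta\sigma_{k,j}+\beta^2\rho_{k,j}.$$

**Lemma C.3.** For a large enough absolute constant $c$, $\Pr[\mathcal E]\ge1-\delta$.

*Proof.* There are $O(HK^2)$ choices of interval, level and step, so union bounds over them add $O(\ell)$ to the logarithm of the inverse failure probability. The constants in $O(\cdot)$ below do not depend on $c$. Put $E=d^2\ell(\ell+\log c)$, and note that $E/\beta^2\to0$ uniformly as $c\to\infty$.

*(E1).* The first part is Lemma D.1. For the second, apply Lemma D.3 to $x^\top(\phi_t-\omega_t)$ for each $x$ in a $1/K$-net of the unit ball. If $x^\top\Lambda_Ix\le1$, then $\|x\|_2\le1$ and $x^\top\Sigma_Ix\le\iota$. Moving $x$ to the net changes the sum by at most $2$ and leaves the variance $O(\iota)$. The supremum over such $x$ is therefore $O(\sqrt{\iota d\ell}+d\ell)\le\beta$.

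*(E2).* Condition on $\mathcal F_k$. This fixes $\pi_k$ and $r_k$, and all trajectories in $I_{k,j}$ come later. The function $V^j_{k,h+1}$ is determined by at most $J$ unclipped estimates of the form $r_{k,h+1}+\phi^\top x_i+B\beta\|M_i\phi\|_2$, with $\|x_i\|_2\le BK$ and $\|M_i\|_{\rm op}\le1$. By (6), every choice of these parameters gives a function with values in $[0,B]$.

Clipping and the soft maximum are $1$-Lipschitz in sup norm. Changing each parameter by $\epsilon$ thus changes the function by at most $2J(1+B\beta)\epsilon$. The class therefore has an internal $(B/K)$-cover of log size $O(E)$. Lemma D.2 and (8) give $\|\widehat{\mathbf w}-\mathbf w\|_{\Lambda_I}\le B(O(\sqrt E)+C_Td)\le B\beta$. Cauchy–Schwarz gives (E2).

*(E3).* Condition on $\mathcal F_{k-2^j}$. This fixes $D_k^j$, and all trajectories in $W_{k,j}$ come later. Changing each parameter of $u\in\mathcal U$ by $\epsilon$ changes $u$ by at most $(J+1)(1+2K\gamma^2)\epsilon$. Since $\log p\le\ell$, the class $\{y^u_{k,j}:u\in\mathcal U^+\}$ has an internal $(\rho_{k,j}/K)$-cover of log size $O(E)$. The first bound now follows as in (E2).

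For the second bound, apply Lemma D.3 to each element of the cover. The increments have norm at most $2\rho_{k,j}$, and their total conditional variance is at most $\sigma_{k,j}^2$. Passing to the cover changes the sum by at most $2\rho_{k,j}$. The result is $O(\sigma_{k,j}\sqrt E+\rho_{k,j}E)$, which is small enough. ∎

**Lemma C.4 (Potential Bounds for Windows).** Let $\Gamma=4\iota d\log(1+K)$. On $\mathcal E$, for all $h$, all intervals $I$, and $n=2^j\le K'\le K$,
$$\sum_{t\in I}\mathbb E_{t,h}[b_{I,h}^2]\le\Gamma,\qquad\sum_{k=n}^{K'}\mathbb E_{k,h}[b^2_{W_{k,j},h}]\le\frac{\Gamma K'}n,\qquad\sum_{k=1}^{K+1-n}\mathbb E_{k,h}[b^2_{I_{k,j},h}]\le\frac{\Gamma K}n.$$

*Proof.* By (E1), $\Lambda_I^{-1}\preceq\iota(\mathbf I+\Sigma_I)^{-1}$. The first sum equals $\mathrm{tr}(\Sigma_I\Lambda_I^{-1})\le\iota d$.

For the second, split $[K']$ into at most $2K'/n$ consecutive blocks of length at most $n$. If $k$ lies in the block $C$, then $C\cap[1,k]\subseteq W_{k,j}$. Concavity of $\log\det$ gives
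$$\sum_{k\in C}\mathrm{tr}\big(\Sigma_{\{k\}}(\mathbf I+\Sigma_{C\cap[1,k]})^{-1}\big)\le\log\det(\mathbf I+\Sigma_C)\le d\log(1+K).$$
Summing over blocks proves the bound. The third bound follows by the same argument in reverse time. Indeed, $C\cap[k,K]\subseteq\{k\}\cup I_{k,j}$ and $\Sigma_{\{k\}}\preceq\mathbf I$, so $\mathbf I+\Sigma_{C\cap[k,K]}\preceq2\iota\Lambda_{I_{k,j}}$. ∎

### C.3 Policy Evaluation: Proof of Proposition 3.1

Write $b^j_{k,h}=b_{I_{k,j},h}$.

**Bellman Error.** We claim that, for every computed level $j\ge0$,
$$0\le Q^j_{k,h}-r_{k,h}-P_hV^j_{k,h+1}\le2B\beta\,b^j_{k,h}.\tag{9}$$
For $j=0$, the middle expression is $3-r_{k,h}\in[0,3]$, while $b^0_{k,h}=\|\phi\|_2\ge1/\beta$ by (1). For $j\ge1$, let $x=r_{k,h}+P_hV^j_{k,h+1}$. By (E2), the unclipped estimate lies in $[x,x+2B\beta b^j_{k,h}]$. By (6) and induction, $0\le x\le r_{k,h}+P_hV^{j-1}_{k,h+1}\le Q^{j-1}_{k,h}$. So $x$ lies in the clipping interval, and (9) follows.

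The last level computed for episode $k$ is $j_k=\lfloor\log_2(K+1-k)\rfloor$. Denote the estimates at this level by $Q_k$ and $V_k$. For any policy $\pi$, telescoping over steps gives
$$\langle r_k,\mu^\pi\rangle-V_{k,1}(s_1)=\sum_h\mathbb E_{\mu_h^\pi}\big[r_{k,h}+P_hV_{k,h+1}-Q_{k,h}\big]+\sum_h\mathbb E_{\mu^\pi_h}\big[Q_{k,h}-V_{k,h}\big].\tag{10}$$

**The Comparator.** Take $\pi=\pi^\star$ in (10). The first sum is nonpositive by (9). For the second, fix a state and a step. The Gibbs variational inequality gives
$$V_k^j-V_k^{j-1}\ge\langle\pi_{k+2^j},\Delta^j_k\rangle-\lambda_j^{-1}\mathrm{KL}(\pi_{k+2^j}\|\pi_k).$$
Sum over $1\le j\le j_k$ and over $k$, and group the terms by $t=k+2^j$. Using $Q^0_k=V^0_k$ and Lemma C.1,
$$\sum_k\big(\langle\pi^\star,Q_k\rangle-V_k\big)\le\sum_{t=2}^{K+1}\Big(\langle g_t,\pi^\star-\pi_t\rangle+\frac{m_t}{2\eta}\Big)\le\frac{3J\log|\mathcal A|}\eta-\kappa\sum_{k=1}^Km_k.$$
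The last step uses $\kappa\le1/(2\eta)$ and $m_1=0$. This holds at every state, so we may average it under $\mu^\star$ even though $\pi^\star$ depends on the data:
$$\sum_k\big(\langle r_k+\kappa m_k,\mu^\star\rangle-V_{k,1}(s_1)\big)\le3HJ\log|\mathcal A|/\eta.\tag{11}$$

**The Learner.** Since $\log z\le z-1$, and $e^z\le1+z+z^2/2$ for $z\le0$,
$$V_k^j-V_k^{j-1}\le\langle\pi_k,\Delta^j_k\rangle+\tfrac12\lambda_j\langle\pi_k,(\Delta^j_k)^2\rangle.$$
Taking $\pi=\pi_k$ in (10) and using (9) gives
$$V_{k,1}(s_1)-\langle r_k,\mu_k\rangle\le2B\beta\sum_h\mathbb E_{k,h}[b^{j_k}_{k,h}]+\sum_{j=1}^{j_k}2^j\eta\sum_h\mathbb E_{k,h}[(\Delta^j_{k,h})^2].\tag{12}$$

At most $2^j$ episodes have $j_k=j$. By Cauchy–Schwarz and Lemma C.4, the first term of (12) sums over $k$ to at most $2B\beta H(J+1)\sqrt{\Gamma K}=\widetilde O(H^2\sqrt{d^3K})$. By the AM–GM inequality, this is $\widetilde O(H/\eta+\eta H^3d^3K)$.

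For the second term, apply (9) at levels $j-1$ and $j$, and then (6):
$$|\Delta^j_{k,h}|\le2B\beta\,b^{j-1}_{k,h}+P_h(V^{j-1}_{k,h+1}-V^j_{k,h+1})\le2B\beta\,b^{j-1}_{k,h}+P_h\langle\pi_{k,h+1},|\Delta^j_{k,h+1}|\rangle.$$
Take $L^2(\mu_{k,h})$ norms and iterate over steps, using the Minkowski and Jensen inequalities. After squaring,
$$\mathbb E_{k,h}[(\Delta^j_{k,h})^2]\le4B^2\beta^2H\sum_{h'}\mathbb E_{k,h'}[(b^{j-1}_{k,h'})^2].$$
By Lemma C.4, each expectation on the right sums over $k$ to at most $\Gamma K/2^{j-1}$, which cancels the factor $2^j$ in (12). The second term therefore totals at most $8J\eta B^2\beta^2H^3\Gamma K=\widetilde O(\eta H^5d^3K)$.

**Putting Everything Together.** By (4),
$${\rm(I)}/G=\sum_k\langle r_k+\kappa m_k,\mu^\star\rangle-\sum_k\langle r_k,\mu_k\rangle-\kappa\mathcal M.$$
Adding (11) to the sum of (12) over $k$ proves the proposition. ∎

### C.4 Occupancy Estimation: Proof of Proposition 3.2

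Define $\|\nu\|_+=\sup_{u\in\mathcal U^+}\|\langle u,\nu\rangle\|_2$, which dominates $\|\nu\|_\Psi$. Let $\widehat{\mathcal T}_{k,h}$ be the linear map in (3), so that $\widehat\mu_{k,h+1}=\widehat{\mathcal T}_{k,h}\widehat\mu_{k,h}$. We first show that this map barely expands $\|\cdot\|_+$. We then bound its error on the true occupancy measure.

Fix $k$, $h<H$ and $u\in\mathcal U^+$, and omit $h$ where it is clear. Write
$$y_j=y^u_{k,j},\qquad b_j=b_{W_{k,j}},\qquad\chi_j=(1+\gamma^2b_j^2)^{-1},\qquad\varepsilon_j=(\widehat P_{W_{k,j}}-P)y_j.$$
By (E3), $\|\varepsilon_j\|_2\le\beta\rho_{k,j}b_j$ pointwise.

**Stability.** For every $\nu$, we have $\langle u,\widehat{\mathcal T}_{k,h}\nu\rangle=\langle u',\nu\rangle$, where
$$u'=\sum_j\chi_j\,\widehat{\mathbf w}_{W_{k,j}}(y_j)^\top\phi=\sum_j\chi_jPy_j+\sum_j\chi_j\varepsilon_j.$$
Fix $(s,a)$. The windows are nested, so the numbers $\chi_j=\chi_j(s,a)\le1$ are nondecreasing in $j$. With $\chi_{-1}=0$, summation by parts gives
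$$\sum_j\chi_jD_k^j=\sum_j(\chi_j-\chi_{j-1})\,\pi_{k+1-2^j}.$$
This is a nonnegative combination of policies with total weight at most one. Hence $\|\sum_j\chi_jPy_j\|_2\le1$. Also, $\chi_jb_j\le1/(2\gamma)$ and $\rho_{k,j}\le2$, so $\|\sum_j\chi_j\varepsilon_j\|_2\le(J+1)\beta/\gamma\le1/H$.

Each $\widehat{\mathbf w}$ has operator norm at most $2K$. Thus $z^\top u'/(1+1/H)\in\mathcal U$ for every unit vector $z$, and so $\|\widehat{\mathcal T}_{k,h}\nu\|_+\le(1+1/H)\|\nu\|_+$. Unrolling the recursion from $\widehat\mu_{k,1}=\mu_{k,1}$ gives
$$\sum_h\|\widehat\mu_{k,h}-\mu_{k,h}\|_+\le3H\sum_{h<H}\|\widehat{\mathcal T}_{k,h}\mu_{k,h}-\mu_{k,h+1}\|_+.\tag{13}$$

**One-Step Error.** Since $\sum_jD_k^j=\pi_k$,
$$\langle u,\widehat{\mathcal T}_{k,h}\mu_{k,h}-\mu_{k,h+1}\rangle=\sum_j\mathbb E_k\big[\varepsilon_j-(1-\chi_j)(\varepsilon_j+Py_j)\big].\tag{14}$$
Fix $j$ and omit it too, writing $n=2^j$, $W=W_{k,j}$, $\rho=\rho_{k,j}$ and $\sigma=\sigma_{k,j}$. We have $1-\chi\le\min\{\gamma^2b^2,\gamma b/2\}$ and $\gamma\ge\beta$. The damping term therefore has norm at most $2\rho\gamma^2\mathbb E_k[b^2]$.

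The pointwise bound on $\varepsilon$ is too weak for the remaining term $\mathbb E_k[\varepsilon]$, so we use cancellation. The normal equations read $\widehat{\mathbf w}=\sum_{t\in W}\phi_t(\xi_t-\varepsilon(s_t,a_t))^\top$. Multiplying by the vector $v$ from (1) gives
$$\sum_{t\in W}\varepsilon(s_t,a_t)=\sum_{t\in W}\xi_t-\widehat{\mathbf w}^\top v.$$
Because $\varepsilon=(\widehat{\mathbf w}-\mathbf w)^\top\phi$, it follows that
$$n\,\mathbb E_k[\varepsilon]=\sum_{t\in W}\xi_t-\widehat{\mathbf w}^\top v+(\widehat{\mathbf w}-\mathbf w)^\top\sum_{t\in W}(\omega_t-\phi_t)+(\widehat{\mathbf w}-\mathbf w)^\top\sum_{t\in W}(\omega_k-\omega_t).$$
The first term has norm at most $\beta\sigma+\beta^2\rho$ by (E3). The second has norm at most $2\beta^2\rho$ by (1), (8) and (E3). The third has norm at most $\beta^2\rho$ by (E1) and (E3). Hence, uniformly in $u$, level $j$ contributes to (14) at most
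$$\underbrace{\frac{\beta\sigma}n}_{\rm(a)}+\underbrace{\frac{2\beta}n\sum_{t\in W}\|\omega_k-\omega_t\|_{\Lambda_W^{-1}}}_{\rm(b)}+\underbrace{\rho\Big(\frac{4\beta^2}n+2\gamma^2\mathbb E_k[b^2]\Big)}_{\rm(c)}.$$
We sum each term over $k=n,\dots,K$, with $j$ and $h$ fixed. Note that $j=J_k$ exactly when $k<2n$.

**Bounding Term (a).** For $k<2n$ we have $\sigma^2=n$, so these episodes contribute at most $\beta\sqrt n\le\beta\sqrt K$. For $k\ge2n$, compare both policies in $D_k^j$ with $\pi_t$. Lemma C.2 gives
$$\sigma^2\le32\sum_{t\in W}\big(\mathrm{hel}(t,k+1-n)^2+\mathrm{hel}(t,k+1-2n)^2\big).$$
Grouping by lag, $\sum_{k\ge2n}\sigma^2\le32\sum_{i<2n}A_i\le64n^2\mathcal M$. By Cauchy–Schwarz, these episodes contribute at most $8\beta\sqrt{K\mathcal M}$.

**Bounding Term (b).** Factoring $\mu_k-\mu_t$ as a difference of squares and applying Cauchy–Schwarz,
$$\|\omega_k-\omega_t\|_{\Lambda_W^{-1}}\le\langle|\mu_{k,h}-\mu_{t,h}|,b\rangle\le\mathrm{hel}(k,t)\sqrt{2\mathbb E_k[b^2]+2\mathbb E_t[b^2]}.$$
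Lemma C.2 gives $\sum_k\sum_{t\in W}\mathrm{hel}(k,t)^2\le n^2\mathcal M$. Lemma C.4 gives $\sum_k\sum_{t\in W}(\mathbb E_k[b^2]+\mathbb E_t[b^2])\le2\Gamma K$. By Cauchy–Schwarz again, Term (b) totals at most $4\beta\sqrt{\Gamma K\mathcal M}$.

**Bounding Term (c).** For $k<2n$ we have $\rho=1$. Lemma C.4 with $K'=\min\{2n,K\}$ bounds these episodes by $4\beta^2+4\gamma^2\Gamma\le8\gamma^2\Gamma$. For $k\ge2n$ we have $\rho\le2n\eta B$, and Lemma C.4 bounds the total by $12\eta B\gamma^2\Gamma K$.

**Putting Everything Together.** Summing over levels and steps in (13),
$${\rm(II)}\le O(H^2J)\Big(\beta\sqrt{\Gamma K(1+\mathcal M)}+\gamma^2\Gamma(1+\eta BK)\Big).$$
The proposition follows from $\beta,\Gamma=\widetilde O(d)$ and $\gamma=\widetilde O(Hd)$. ∎

## D Technical Tools

**Lemma D.1 (Adapted Matrix Chernoff Bound).** Let $0\preceq X_t\preceq\mathbf I$, $t\le n$, be adapted $d\times d$ matrices with conditional means $\bar X_t$. With probability at least $1-\zeta$, $\ \sum_t\bar X_t\preceq2\sum_tX_t+2\log(d/\zeta)\,\mathbf I$.

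*Proof.* For a fixed symmetric $M$ and a random symmetric $Y$, we have $\mathbb E\,\mathrm{tr}\,e^{M+Y}\le\mathrm{tr}\exp(M+\log\mathbb Ee^Y)$ (Tropp, 2012, Corollary 3.3). Conditionally on the past, $\log\mathbb Ee^{-X_t}\preceq\mathbb Ee^{-X_t}-\mathbf I\preceq-\bar X_t/2$. So $\mathrm{tr}\exp\sum_{i\le t}(\bar X_i/2-X_i)$ is a supermartingale with initial value $d$. Markov's inequality finishes the proof. ∎

**Lemma D.2 (Uniform Vector Regression; Lin et al., 2026, Lemma G.12).** Let $\mathcal Y$ be a class of functions from $\mathcal S$ into a Euclidean ball of radius $\rho$ about the origin. Suppose that $\mathcal Y$ is fixed before the interval $I\subseteq[K]$ begins and has an internal $(\rho/K)$-cover in sup norm of log size $E$. With probability at least $1-\zeta$, for all $y\in\mathcal Y$,
$$\Big\|\Lambda_{I,h}^{-1/2}\sum_{t\in I}\phi_{t,h}\,\xi_{t,h}(y)^\top\Big\|_F\le\rho\Big(2\sqrt{d\log(1+K/d)+2E+2\log(1/\zeta)}+2\Big).$$

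This extends the scalar inequality of Abbasi-Yadkori et al. (2011). It does not depend on the output dimension.

**Lemma D.3 (Vector Bernstein Inequality; Pinelis, 1994, Theorem 3.4).** Let $\xi_1,\dots,\xi_n$, $n\le K$, be martingale differences in a Euclidean space with $\|\xi_t\|_2\le a$. Let $\mathsf V=\sum_t\mathbb E[\|\xi_t\|_2^2\mid\mathcal F_{t-1}]$. If $\mathsf V\le\mathsf v$ almost surely, then
$$\Pr\Big[\Big\|\sum_t\xi_t\Big\|_2\ge x\Big]\le2\exp\Big(-\frac{x^2}{2\mathsf v+2ax/3}\Big).$$
Consequently, with no assumption on $\mathsf V$, with probability at least $1-\zeta$,
$$\Big\|\sum_t\xi_t\Big\|_2=O\Big(\sqrt{\mathsf V\log(K/\zeta)}+a\log(K/\zeta)\Big).$$

The second statement follows by stopping the martingale just before its predictable variance exceeds $2^ia^2$ and taking a union bound over $0\le i\le J$.
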